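# Is Importance Weighting Optimal When It Is Needed? The Exact Minimax Regret of Misspecified Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is misspecified, importance weighting (IW) is the standard way to estimate its best member under covariate shift. We show that it is not an optimal way to *predict as well as* that member. For every bounded kernel and every pair of input distributions with a density ratio, we determine the exact leading constant of the minimax test regret. The constant is attained by averaging weighted ridge fits, with the training weights truncated at a level proportional to the weight of the test input. Where IW pays the arithmetic mean of two importance weights, the optimal predictor pays their harmonic mean. For finite-dimensional models, half a moment of the weights therefore suffices for the rate $1/n$, and whenever that rate is possible, IW is asymptotically minimax if and only if it is not needed. We also characterize the minimax regret at every sample size up to universal constants, derive sharp nonparametric rates for heavy-tailed weights, and determine up to a logarithm how much of the gain holds in probability.

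**Keywords:** covariate shift, importance weighting, model misspecification, improper learning, kernel ridge regression

## 1 Introduction

A predictor is often trained on one population and used on another. Under *covariate shift*, the two populations share the conditional law of the output, while their inputs follow a training distribution $P$ and a test distribution $Q$.

The usual correction multiplies the loss at each training input by the *importance weighting (IW) function* $w=dQ/dP$. This removes the bias caused by the shift, at the price of a variance that can be large or infinite. We ask whether this price has to be paid.

### 1.1 Importance Weighting in Misspecified Models

Shimodaira (2000) showed that weighting by $w$ is asymptotically correct for misspecified parametric models. Gogolashvili et al. (2023) extended this conclusion to a reproducing kernel Hilbert space (RKHS). They proved that weighted kernel ridge regression (KRR) converges to a projection of the regression function that depends on the weights, and that $w$ gives the projection $f_{\mathcal H}$ for the test distribution. Under a condition on all moments of $w$, they also showed that clipping the weights nearly restores the rate that holds without shift. Their analysis has been extended to spectral algorithms (Fan et al., 2025; Liu and Guo, 2025) and to estimated weights (Liu et al., 2026).

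Optimality is well understood for well-specified models. Ma et al. (2023) obtained minimax rates for KRR when $w$ is bounded, and nearly minimax rates when $\int w\,dQ<\infty$. Pathak et al. (2024) and Ge et al. (2024) gave sharp results for individual pairs $(P,Q)$. For misspecified models, the known optimality results favor IW. Lei et al. (2021) built asymptotically minimax linear estimators from IW least squares, and Ge et al. (2024) proved that IW maximum likelihood is minimax for certain misspecified problems.

These last results concern *proper* predictors, whose output belongs to the model. Clipped weights, flattened weights and averages of such fits (Cortes et al., 2010; Zhang et al., 2026) also give proper predictors. A user who cares only about the test error needs no such restriction. Without shift, improper predictors are known to have better finite-sample guarantees (Forster and Warmuth, 2002; Mourtada and Gaïffas, 2022; Vaškevičius and Zhivotovskiy, 2023). Under shift, Autenrieth et al. (2021) proposed fitting separate models on strata of the propensity score. To our knowledge, the best achievable test error has not been determined.

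### 1.2 Contributions

We study the regret, that is, the test error in excess of that of the best (penalized) function in the RKHS. Our main result is its exact minimax constant $\Gamma$ (Theorem 1). No assumption is made on the regression function, on the eigenvalue decay or on the tails of $w$, beyond boundedness of the outputs. The optimal predictor is explicit and has no truncation parameter to tune.

To describe the constant, let $k$ be the kernel of the projection onto the model, and let $x,x'$ be independent test inputs. The constant of IW, which no proper predictor can improve, is

$$V=\mathbb E\Big[k(x,x')^2\,\frac{w(x)+w(x')}2\Big].$$

We show that $\Gamma$ lies between $\Lambda/4$ and $\Lambda$, where

$$\Lambda=\mathbb E\Big[k(x,x')^2\,\frac{2w(x)w(x')}{w(x)+w(x')}\Big].$$

Thus IW pays for the larger of the two weights, and the optimal predictor for the smaller. For a finite-dimensional model with $\Gamma<\infty$, we prove that $\Gamma=V$ only when unweighted least squares already has the correct limit (Theorem 2).

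Section 2 defines the problem and Section 3 the predictor. Section 4 presents the results above, together with versions that do not require knowledge of $P$ and $Q$. Section 5 characterizes the minimax regret for every sample size (Theorem 4) and derives nonparametric rates (Theorem 5). Section 6 treats bounds in probability (Theorem 6), and Section 7 concludes. The proofs are in the appendices.

### 1.3 Basic Notation

We write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu)$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ the Schatten norm and $\preceq$ the semidefinite order. We set $t_+=\max(t,0)$. The harmonic mean of two weights is

$$\bar w(x,x'):=\frac{2w(x)w(x')}{w(x)+w(x')},\qquad 0/0:=0 .$$

## 2 Prediction under Covariate Shift

### 2.1 Kernels and Operators

Let $P$ and $Q$ be distributions on a measurable space $X$, with $Q\ll P$ and $w=dQ/dP$. Let $K$ be a kernel with RKHS $\mathcal H$. Write $K_x=K(\cdot,x)$ and $T=\int K_x\otimes K_x\,dQ$, and fix a regularization constant $\lambda\ge0$.

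**Assumption 1.** The kernel is measurable, $\mathcal H$ is separable and $K(x,x)\le1$. If $\lambda=0$, then $\mathcal H$ is finite-dimensional and $T$ is invertible.

Define the bounded feature map and kernel

$$\phi(x):=(T+\lambda)^{-1/2}K_x,\qquad k(x,x'):=\langle\phi(x),\phi(x')\rangle_{\mathcal H}.$$

Let $\Pi$ be the integral operator of $k$ on $L^2(Q)$, so that $0\preceq\Pi\preceq I$. It maps a regression function to the population solution of IW-KRR. For $\lambda=0$ it is the orthogonal projection onto $\mathcal H$.

### 2.2 Regret under the Test Distribution

We observe an i.i.d. sample $\mathbf z=(x_i,y_i)_{i=1}^n$ with $x_i\sim P$ and $y_i\sim\rho(\cdot|x_i)$. Here $\rho$ is an arbitrary conditional distribution on $[-M,M]$, with mean $f_\rho$. Let $\mathcal E(f)$ be the expected squared error of $f$ when $x\sim Q$. The *regret* of $f$ is

$$\mathcal R(f):=\mathcal E(f)-\min_{h\in\mathcal H}\big\{\mathcal E(h)+\lambda\|h\|_{\mathcal H}^2\big\}
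=\|f-f_\rho\|_Q^2-\|f_\rho\|_Q^2+\langle f_\rho,\Pi f_\rho\rangle_Q. \tag{1}$$

For $\lambda=0$ this is the excess risk $\mathcal E(f)-\mathcal E(f_{\mathcal H})$. For $\lambda>0$, a regret bound is an oracle inequality with leading constant one. The minimax regret is

$$\mathfrak R_n:=\inf_{\hat f}\sup_\rho\ \mathbb E\,\mathcal R(\hat f),$$

where $\hat f$ takes values in $L^2(Q)$ and may depend on $\mathbf z$, $K$, $\lambda$, $P$ and $Q$. We write $\mathfrak R_n^{\rm prop}$ when $\hat f$ is required to lie in $\mathcal H$.

A kernel $a\in L^2(Q\otimes P)$ defines an operator $af:=\int a(\cdot,x')f(x')\,dP(x')$, with Hilbert–Schmidt norm $\|a\|_2$. It also defines the *linear predictor* $\hat f_a:=\frac1n\sum_i a(\cdot,x_i)y_i$, whose mean is $af_\rho$. The bias–variance decomposition gives

$$\mathbb E\,\mathcal R(\hat f_a)\le\mathcal R(af_\rho)+\frac{M^2\|a\|_2^2}{n}. \tag{2}$$

IW-KRR with known covariance operator is the linear predictor with $a_{\rm IW}(x,x'):=k(x,x')w(x')$.

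## 3 Self-Truncated Kernel Ridge Regression (ST-KRR)

For a threshold $t>0$, define

$$v_t(x):=\frac{w(x)}{1+w(x)^2/t^2},\qquad c_x(t):=\frac2\pi\,\frac{w(x)}{w(x)^2+t^2}.$$

The weight $v_t$ is close to $w$ where $w\ll t$, and never exceeds $t/2$. Weights of this form appear in off-policy evaluation (Su et al., 2020). When $w(x)>0$, the function $c_x$ is the density of $w(x)$ times the absolute value of a standard Cauchy variable.

For $\lambda>0$, KRR with weights $v_t$ is $f^t_{\mathbf z}:=(\hat T_t+\lambda)^{-1}\hat g_t$, where

$$\hat T_t:=\frac1n\sum_{i=1}^n v_t(x_i)\,K_{x_i}\otimes K_{x_i},\qquad \hat g_t:=\frac1n\sum_{i=1}^n v_t(x_i)\,y_iK_{x_i}.$$

The *ST-KRR predictor* is

$$f^{\rm ST}_{\mathbf z}(x):=\int_0^\infty c_x(t)\,f^t_{\mathbf z}(x)\,dt. \tag{3}$$

To predict at $x$, it truncates the training weights at about $w(x)$. It is improper because the threshold depends on $x$.

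When the input distributions are known, we replace $\hat T_t$ by its mean

$$T_t=\int\frac{t^2}{w^2+t^2}\,K_x\otimes K_x\,dQ,$$

and call the result $f^*_{\mathbf z}$. This version is also defined for $\lambda=0$. To write it as a linear predictor, put

$$B_t:=\int\frac{w^2}{w^2+t^2}\,\phi\otimes\phi\,dQ .$$

Then $T_t+\lambda=(T+\lambda)^{1/2}(I-B_t)(T+\lambda)^{1/2}$, and Assumption 1 gives $\|B_t\|<1$. Hence $f^*_{\mathbf z}=\hat f_{a_*}$ with

$$a_*(x,x'):=\int_0^\infty c_x(t)\,v_t(x')\,\big\langle\phi(x),(I-B_t)^{-1}\phi(x')\big\rangle_{\mathcal H}\,dt. \tag{4}$$

The integral converges, because $t^2/(w^2+t^2)\ge\min(1,t^2)/(w^2+1)$ implies

$$I-B_t\succeq\min(1,t^2)\,(I-B_1). \tag{5}$$

**Remark.** The thresholds do not grow with $n$, so each fit in (3) generally converges to a wrong projection. The "be the leader" lemma (Kalai and Vempala, 2005) suggests why this does no harm. Order the inputs by increasing $w$, and predict each one by the best fit to itself and its predecessors. The total loss is then at most that of the best fit to all inputs, yet no prediction uses a weight larger than its own. This observation is not used in the proofs.

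## 4 The Exact Minimax Regret

### 4.1 Optimality of ST-KRR

Let $\psi(b):=-\log(1-b)-b$, and define

$$\Gamma:=\frac2\pi\int_0^\infty\operatorname{Tr}\psi(B_t)\,dt\ \in[0,\infty]. \tag{6}$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) If $\Gamma<\infty$, then $\mathbb E\,\mathcal R(f^*_{\mathbf z})\le M^2\Gamma/n$ for every $n\ge1$ and every $\rho$.*

*(ii) Whether or not $\Gamma$ is finite,*
$$\lim_{n\to\infty}n\,\mathfrak R_n=M^2\Gamma .$$

Without shift, (6) gives $\Gamma=\sum_j\big(1-\sqrt{\lambda/(\mu_j+\lambda)}\big)^2$, where $\mu_j$ are the eigenvalues of $T$. For $\lambda=0$ this is $\dim\mathcal H$. In general, $\Gamma$ plays the role of the effective dimension of the shifted problem.

### 4.2 Comparison with the IW Correction

Define

$$\Lambda:=\iint k^2\,\bar w\,dQ\,dQ,\qquad V:=\|a_{\rm IW}\|_2^2=\iint k(x,x')^2\,\frac{w(x)+w(x')}2\,dQ\,dQ .$$

For $\lambda=0$ we have $V=\int w(x)k(x,x)\,dQ$, the familiar asymptotic constant of IW least squares. In this case we say that the IW correction is *needed* if some bounded function has different projections onto $\mathcal H$ in $L^2(P)$ and in $L^2(Q)$. Let $T_P:=\int K_x\otimes K_x\,dP$.

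**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) We have $\Lambda/4\le\Gamma\le\Lambda\le V$.*

*(ii) If $\lambda=0$, then $\lim_n n\,\mathfrak R^{\rm prop}_n=M^2V$. When $V<\infty$, IW attains this limit.*

*(iii) Let $\lambda=0$, $w>0$ $P$-almost everywhere, and $\Gamma<\infty$. If the IW correction is not needed, then*
$$\operatorname{Tr}(TT_P^{-1})=\Gamma=V .$$
*If it is needed, then*
$$\operatorname{Tr}(TT_P^{-1})<\Gamma<V .$$

We make three observations.

- Part (ii) is in substance the classical efficiency of IW. It shows that no choice of weights, clipping level or penalty can reach $\Gamma<V$ while the output stays in the model.
- The constant $\operatorname{Tr}(TT_P^{-1})$ is that of unweighted least squares in a well-specified model. By (iii), whenever IW is needed, misspecification has a strictly positive price and IW strictly overpays it.
- Since $\bar w\le\sqrt{w(x)w(x')}$ and $k(x,x')^2\le k(x,x)k(x',x')$, we have
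$$\Gamma\le\Big(\int\sqrt{w(x)}\,k(x,x)\,dQ\Big)^2 .$$
Hence $\int\sqrt w\,dQ<\infty$ suffices for regret $O(1/n)$.

### 4.3 Examples

**Models with an intercept.** Let $\lambda=0$ and let $\mathcal H$ contain the constants. Then $k(x,x)\ge1$, so $V<\infty$ if and only if $\int w\,dQ<\infty$. For $P=\mathcal N(0,1)$ and $Q=\mathcal N(0,\sigma^2)$, the moment $\int w^\alpha dQ$ is finite exactly when $\alpha(\sigma^2-1)<1$. For $2\le\sigma^2<3$, the predictor $f^*_{\mathbf z}$ therefore has worst-case regret $O(1/n)$, and no proper predictor does.

**A rare subpopulation.** Let $x=(x_0,g)$, where $g\in\{0,1\}$ is independent of $x_0$, and $x_0$ has the same law under $P$ and $Q$. Let $\mathcal H$ be a $d$-dimensional space of functions of $x_0$, and let $\lambda=0$. Suppose that $Q(g=1)=\epsilon$ and $P(g=1)=\epsilon^3$. Then $\bar w\le2$, except on an event of probability $\epsilon^2$ on which $\bar w=\epsilon^{-2}$. Consequently

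$$\Gamma\le3d,\qquad V\ge d/\epsilon .$$

As $\epsilon\to0$, the cost of the shift stays bounded for $f^*_{\mathbf z}$ and diverges for every proper predictor.

### 4.4 Unknown Input Distributions

The improved rate does not rely on knowing $P$ and $Q$. The predictor (3) uses only the sample and the function $w$. Unlabeled test inputs are enough to recover the exact constant.

**Proposition 3.** *Suppose that Assumption 1 holds with $\lambda>0$, and that $H:=\iint\bar w\,dQ\,dQ<\infty$.*

*(i) For every $n$ and $\rho$,*
$$\mathbb E\,\mathcal R(f^{\rm ST}_{\mathbf z})\le\frac{3M^2(1+\lambda^{-1/2})^2H}{2\lambda^2n}.$$

*(ii) Let $\tilde f$ be $f^*_{\mathbf z}$ with each $T_t$ replaced by its empirical version $\tilde T_t$ on $N$ independent test inputs. If $N/n\to\infty$, then $\limsup_n n\sup_\rho\mathbb E\,\mathcal R(\tilde f)\le M^2\Gamma$.*

## 5 Finite Samples and Heavy-Tailed Weights

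### 5.1 The Minimax Regret for Every Sample Size

Theorem 1 does not give the rate when $\Gamma=\infty$, and its lower bound is asymptotic. The next result removes both restrictions at the cost of a universal factor. Define

$$\Psi_n:=\sup_\Omega\Big\{\iint k\,\Omega\,dQ\,dQ-n\iint\Omega^2\,dQ\,dP\Big\}.$$

The supremum is over all kernels $\Omega(x,x')=\langle u(x),u(x')\rangle$, where $u$ is a measurable map from $X$ to the unit ball of a Euclidean space.

**Theorem 4.** *Under Assumption 1, for every $n\ge1$,*
$$\frac{M^2}{45}\,\Psi_n\le\mathfrak R_n\le4M^2\,\Psi_n .$$
*The upper bound is attained by a linear predictor. In particular,*
$$\mathfrak R_n\le M^2\iint\min\Big\{4|k|,\ \frac{k^2\bar w}n\Big\}\,dQ\,dQ. \tag{7}$$

### 5.2 Nonparametric Rates

We now let $\mathcal H$ have any dimension. We compare with the projection $f_{\mathcal H}$ of $f_\rho$ onto the closure of $\mathcal H$ in $L^2(Q)$. Let $L$ be the integral operator of $K$ on $L^2(Q)$.

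**Assumption 2.** We have $M=1$. For some $r\ge1/2$ and $q\ge1$, we have $\int w^{1/q}dQ\le2$, and $f_{\mathcal H}=L^rg$ with $\|g\|_Q\le1$.

The source condition is the one used by Gogolashvili et al. (2023). Their condition on $w$ requires all moments, whereas here a single moment of order at most one is finite.

**Theorem 5.** *Let $K$ range over measurable kernels with separable RKHS and $K(x,x)\le1$, and let $P$, $Q$ and $\rho$ be subject to Assumption 2. Up to constants depending only on $q$,*
$$\sup_{K,P,Q}\ \inf_{\hat f}\ \sup_\rho\ \mathbb E\big[\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\big]\asymp n^{-2r\beta},$$
*where*
$$\frac1\beta=\begin{cases}2r+q+(q-2)_+\,(r-\tfrac12)&\text{if $\hat f$ is unrestricted},\\[2pt] 2r+q+(q-1)\,(r-\tfrac12)&\text{if $\hat f$ must lie in $\mathcal H$}.\end{cases}$$

The two rates differ by a power of $n$ whenever $q>1$ and $r>1/2$. For $r=1$ and $q=2$ they are $n^{-1/2}$ and $n^{-4/9}$. For $q\le2$, the unrestricted lower bound is proved with a well-specified problem. In that range, misspecification costs nothing in the worst-case rate unless the predictor is required to be proper.

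## 6 Bounds in Probability

The regret of an improper predictor can be negative, so a small expectation may come from cancellation (Audibert, 2007). We therefore also study $\mathbb E\,\mathcal R(\hat f)_+$, which controls the tail of the regret by Markov's inequality. Let

$$G:=\int w\,\phi\otimes\phi\,dQ .$$

Then $V\le\operatorname{Tr}G$, with equality for $\lambda=0$.

**Theorem 6.** *Suppose that Assumption 1 holds and $0<\operatorname{Tr}G<\infty$. There are a universal constant $C$ and a linear predictor $\hat f$ such that, for every $n$ and $\rho$,*
$$\mathbb E\,\mathcal R(\hat f)_+\le\frac{CM^2}n\Big(\Gamma+\|G\|\log\frac{e\operatorname{Tr}G}{\|G\|}\Big).$$
*Conversely,*
$$\liminf_{n\to\infty}\ n\inf_{\hat f}\sup_\rho\mathbb E\,\mathcal R(\hat f)_+\ge M^2\max\{\Gamma,\ \|G\|/32\}.$$

Under this criterion the trace of $G$, which proper predictors pay, is replaced by $\Gamma$ plus the largest eigenvalue of $G$, up to a logarithm. In the rare subpopulation example with $\epsilon=1/d$, the bound is $O(d\log d/n)$, against $d^2/n$ asymptotically for proper predictors.

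For a one-dimensional model, in contrast, any unbounded gain is due to cancellation. The same is true of the gain in the worst-case exponent of Theorem 5 (see the end of Appendix E).

## 7 Conclusion

Estimating the best approximation in a misspecified model and predicting as well as it are different problems under covariate shift. IW solves the first optimally. For the second, we have found the exact minimax constant and a predictor that attains it. For finite-dimensional models with $\Gamma<\infty$, the two constants agree only when no correction is required.

Our analysis assumes that $w$ is known and that the loss is quadratic. We do not know the exact constant when $w$ is the only available information about the inputs, or whether the logarithm in Theorem 6 is necessary.

## Appendix A. Auxiliary Results

By scaling, we take $M=1$ in all proofs. We use the following integrals, valid for $\alpha,\beta>0$:

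$$\frac2\pi\int_0^\infty\frac{\alpha^2\,dt}{\alpha^2+t^2}=\alpha,\qquad
\frac1\pi\int_0^\infty\log\frac{\alpha^2+t^2}{\beta^2+t^2}\,dt=\alpha-\beta, \tag{8}$$

$$\frac4\pi\int_0^\infty\frac{\alpha^2\beta^2\,dt}{(\alpha^2+t^2)(\beta^2+t^2)}
=\frac4\pi\int_0^\infty\frac{\alpha\beta\,t^2\,dt}{(\alpha^2+t^2)(\beta^2+t^2)}=\frac{2\alpha\beta}{\alpha+\beta}. \tag{9}$$

The second formula in (8) also holds for $\beta=0$. For a symmetric kernel $g\ge0$, writing $dP=dQ/w$ on $\{w>0\}$ and symmetrizing gives

$$\iint g\,dQ\,dP\ge\iint\frac g{\bar w}\,dQ\,dQ, \tag{10}$$

with equality if $g(x,x')=0$ whenever $w(x')=0$.

### A.1 Tools for Lower Bounds

In the *binary model* with regression function $f$, the output is $\pm1$ with mean $f(x)$. For any prior on $f$, the posterior mean minimizes the average of (1). Therefore

$$\mathfrak R_n\ge\mathbb E\langle f,\Pi f\rangle_Q-\mathbb E\big\|\mathbb E[f\mid\mathbf z]\big\|_Q^2. \tag{11}$$

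**Lemma 7.** *Let $|f_\pm|\le1/2$, let $\varsigma$ be a uniform sign, and draw $\mathbf z$ from the binary model $f_\varsigma$. Then $\mathbb E\big(\mathbb E[\varsigma\mid\mathbf z]\big)^2\le\frac n2\|f_+-f_-\|_P^2$.*

*Proof.* Let $p_\pm$ be the densities of the sample. The left side equals
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2 .$$
The last integral is subadditive over independent observations. For one observation it equals
$$\frac12\sum_{y=\pm1}\int\big(\sqrt{1+yf_+}-\sqrt{1+yf_-}\big)^2dP\le\frac12\|f_+-f_-\|_P^2.\qquad\blacksquare$$

**Lemma 8.** *Let $U$ map $\mathbb R^\ell$ linearly into the bounded measurable functions. Let $F$ be a symmetric matrix with $\|U\xi\|_P^2\le\xi^\top F\xi$ for all $\xi$, and let $\varepsilon>0$. There is a bounded random vector $\xi$, with mean zero and identity covariance, for which the following holds when $n$ is large. In the binary model $f=n^{-1/2}U\xi$, every predictor $\hat f$ and every linear map $\Xi:\mathbb R^\ell\to L^2(Q)$ satisfy*
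$$n\,\mathbb E\|\hat f-n^{-1/2}\Xi\xi\|_Q^2\ge(1+\varepsilon)^{-1}\operatorname{Tr}\big(\Xi(I+F)^{-1}\Xi^*\big).$$

*Proof.* Multiply the Gaussian density by the square of a wide, even, smooth cutoff, then normalize and rescale. This gives a smooth compactly supported density with variance one and Fisher information at most $1+\varepsilon$. Let the coordinates of $\xi$ be independent with this density.

One label has Fisher information $1/(1-f^2)$ about its mean, and $f\to0$ uniformly. So for large $n$, the information matrix of the sample about $\xi$ satisfies $\mathcal I(\xi)\preceq(1+\varepsilon)F$.

The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that
$$\mathbb E(\hat\xi-\xi)(\hat\xi-\xi)^\top\succeq\big(\mathbb E\,\mathcal I(\xi)+\mathcal I_0\big)^{-1},$$
where $\mathcal I_0$ is the information matrix of the prior. Apply it to $\hat\xi=\mathbb E[\xi\mid\mathbf z]$, and note that $n^{-1/2}\Xi\hat\xi$ is the Bayes estimator of $n^{-1/2}\Xi\xi$. $\blacksquare$

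### A.2 A Matrix Lemma

Let $\mathcal V$ be a Euclidean space, $W$ a positive definite operator on $\mathcal V$, and $\Phi:\mathcal H\to\mathcal V$ a linear map with $\|\Phi\|<1$. In this subsection only, set

$$\Pi=\Phi\Phi^*,\quad R_t=(W^2+t^2)^{-1},\quad B_t=\Phi^*W^2R_t\Phi,\quad G=\Phi^*W\Phi,\quad \Lambda=\frac4\pi\int_0^\infty\operatorname{Tr}B_t^2\,dt,$$

and define $\Gamma$ by (6). Put

$$Y:=\big(W(I-\Pi)W\big)^{1/2},\qquad S:=W-Y,\qquad A:=SW^{-1},\qquad\Omega:=WY^{-1}W-W .$$

The operator $A$ will be the optimal smoother, and $\Omega$ the covariance of a least favorable prior, as in Pinsker (1980). The proof of (c) below shows that $\Gamma$ is the squared Bures–Wasserstein distance (Bhatia et al., 2019) between $W$ and $W^{1/2}(I-\Pi)W^{1/2}$.

**Lemma 9.**

*(a) $(I-A)^*(I-A)=I-\Pi$.*

*(b) $S=\frac2\pi\int_0^\infty t^2R_tW\Phi(I-B_t)^{-1}\Phi^*WR_t\,dt$.*

*(c) $\operatorname{Tr}(SW^{-1}S)=2\operatorname{Tr}S-\operatorname{Tr}(\Pi W)=\Gamma$.*

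*(d) $\Omega\succeq0$. With $U=\Omega^{1/2}$, we have $U(I+UW^{-1}U)^{-1}U=S$ and $\operatorname{Tr}S-\operatorname{Tr}((I-\Pi)\Omega)=\Gamma$.*

*(e) $\Gamma\le\Lambda$.*

*(f) The operator $\tilde S:=W^{1/2}SW^{-1/2}$ satisfies $\|\tilde S\|_2\le\Gamma+\operatorname{Tr}G$. It also satisfies $\|\tilde S\|\le\Gamma+C_0\,p\,\|G\|_p$ for all $p\ge2$, where $C_0$ is universal.*

*Proof.* We have $0\prec Y^2\preceq W^2$, and the square root is operator monotone. Hence $0\prec Y\preceq W$ and $0\preceq S\preceq W$.

(a) This follows from $I-A=YW^{-1}$.

(b) By (8), $S=\frac2\pi\int t^2[(Y^2+t^2)^{-1}-R_t]\,dt$. Apply the Woodbury formula to $Y^2+t^2=R_t^{-1}-(W\Phi)(W\Phi)^*$.

(c) Expanding the product gives
$$\operatorname{Tr}(SW^{-1}S)=\operatorname{Tr}W-2\operatorname{Tr}Y+\operatorname{Tr}((I-\Pi)W),$$
which is the first equality. Next, $\det(Y^2+t^2)=\det(W^2+t^2)\det(I-B_t)$. By (8),
$$\operatorname{Tr}S=-\frac1\pi\int_0^\infty\log\det(I-B_t)\,dt,\qquad \operatorname{Tr}(\Pi W)=\frac2\pi\int_0^\infty\operatorname{Tr}B_t\,dt .$$
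This gives the second equality.

(d) Since $Y^{-1}\succeq W^{-1}$, we have $\Omega\succeq0$. The Woodbury formula gives
$$U(I+UW^{-1}U)^{-1}U=W-W(W+\Omega)^{-1}W=W-Y=S .$$
Also $\operatorname{Tr}((I-\Pi)\Omega)=\operatorname{Tr}Y-\operatorname{Tr}((I-\Pi)W)=\operatorname{Tr}(\Pi W)-\operatorname{Tr}S$. Now use (c).

(e) Expanding $Y^2=(W-S)^2$ yields
$$WS+SW=W\Pi W+S^2. \tag{12}$$
Multiply by $W^{-1}SW^{-1}$ and take traces. Since $W^{-1}SW^{-1}\preceq W^{-1}$, part (c) gives $2\Gamma\le\operatorname{Tr}(\Pi S)+\Gamma$.

Work in an eigenbasis of $W$, with eigenvalues $w_i$ and harmonic means $\bar w_{ij}$. Then $\Gamma=\sum S_{ij}^2/\bar w_{ij}$ by (c), and $\Lambda=\sum\Pi_{ij}^2\bar w_{ij}$ by (9). The Cauchy–Schwarz inequality gives $\Gamma\le\operatorname{Tr}(\Pi S)\le\sqrt{\Lambda\Gamma}$.

(f) In the same basis, (12) reads
$$\tilde S_{ij}=\frac{w_i}{w_i+w_j}\big(W^{1/2}\Pi W^{1/2}+W^{-1/2}S^2W^{-1/2}\big)_{ij}.$$
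The first matrix in the parentheses has the same nonzero eigenvalues as $G$. The second is positive semidefinite with trace $\Gamma$. The multiplier lies in $[0,1]$, so it does not increase Hilbert–Schmidt norms. This proves the first bound, and shows that the second matrix contributes at most $\Gamma$ to $\|\tilde S\|$.

Let $\eta>0$ be random with $\Pr(\eta<s)=s/(1+s)$. The multiplier is the expectation of $\mathbf 1\{\eta w_j<w_i\}$. For fixed $\eta$, multiplication by this indicator is a triangular truncation, after reordering and inserting zero rows and columns. For $p\ge2$, triangular truncation has norm at most $C_0p$ on the Schatten class of order $p$ (Gohberg and Krein, 1970, Chapter III). So the first matrix contributes at most $C_0p\|G\|_p$. $\blacksquare$

## Appendix B. Proofs of the Main Results

### B.1 Reduction to Finite Dimensions

For $m\ge2$, let $X_m:=\{1/m\le w\le m\}$. Choose a function $w_m$ with finitely many values that vanishes off $X_m$ and satisfies $(1-1/m)w\le w_m\le w$ on $X_m$.

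Let $J_m$ be $1-1/m$ times the projection onto the first $m$ vectors of an orthonormal basis of $\mathcal H$ (all of them, if there are fewer). Put $\phi_m:=\mathbf 1_{X_m}J_m\phi$. Let $\mathcal V_m\subset L^2(Q)$ be spanned by the products of the coordinates of $\phi_m$ with the indicators of the level sets of $w_m$. This is a finite-dimensional space of bounded functions that vanish off $X_m$.

Apply Lemma 9 on $\mathcal V_m$, with $W$ the multiplication by $w_m$ and $\Phi h=\langle\phi_m(\cdot),h\rangle_{\mathcal H}$. We mark the resulting objects with a subscript $m$. Then
$$B_{t,m}=\int\frac{w_m^2}{w_m^2+t^2}\,\phi_m\otimes\phi_m\,dQ\preceq J_mB_tJ_m,$$
and $B_{t,m}\to B_t$ in norm by dominated convergence. So each ordered eigenvalue of $B_{t,m}$ is at most the corresponding eigenvalue of $B_t$, and converges to it.

By (9) and Tonelli's theorem, the constant $\Lambda$ of Section 4.2 satisfies
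$$\Lambda=\frac4\pi\int_0^\infty\operatorname{Tr}B_t^2\,dt. \tag{13}$$
Monotonicity of $\psi$ and Fatou's lemma now give
$$\Gamma_m\le\Gamma,\qquad\Gamma_m\to\Gamma,\qquad\Lambda_m\le\Lambda. \tag{14}$$

By Lemma 9(b), the kernel $a_m$ of $S_m$ with respect to $Q$ is given by (4), with $(w_m,\phi_m,B_{t,m})$ in place of $(w,\phi,B_t)$. By (5), $\|(I-B_{t,m})^{-1}\|$ is at most a constant times $\max(1,t^{-2})$, uniformly in $m$. Dominated convergence shows that $a_m(x,x')\to a_*(x,x')$ whenever $w(x)w(x')>0$. At all other points both kernels vanish.

### B.2 Proof of Theorem 1

**Upper bound.** Suppose that $\Gamma<\infty$. By (1) and (2), it suffices to prove that
$$\|a_*\|_2^2\le\Gamma,\qquad\|f-a_*f\|_Q^2\le\|f\|_Q^2-\langle f,\Pi f\rangle_Q\quad\text{for all bounded } f. \tag{15}$$

On $X_m$ we have $dP=dQ/w\le dQ/w_m$. Lemma 9(c) therefore gives $\iint a_m^2\,dQ\,dP\le\Gamma_m\le\Gamma$. A bounded sequence in $L^2$ that converges pointwise also converges weakly. Hence $a_m\to a_*$ weakly in $L^2(Q\otimes P)$, and $\|a_*\|_2^2\le\Gamma$.

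Extend $A_m$ and $\Pi_m$ by zero on $\mathcal V_m^\perp$. For bounded $f$,
$$A_mf=\int a_m(\cdot,x')f_m(x')\,dP(x'),\qquad f_m:=\mathbf 1_{X_m}\,f\,w/w_m .$$
Since $f_m\to f\mathbf 1_{\{w>0\}}$ in $L^2(P)$, it follows that $A_mf\to a_*f$ weakly in $L^2(Q)$. By Lemma 9(a),
$$\|f-A_mf\|_Q^2=\|f\|_Q^2-\Big\|\int f\phi_m\,dQ\Big\|_{\mathcal H}^2\longrightarrow\|f\|_Q^2-\langle f,\Pi f\rangle_Q .$$
Weak lower semicontinuity of the norm proves (15).

**Lower bound.** Fix $m$, and identify $\mathcal V_m$ isometrically with $\mathbb R^\ell$. Apply Lemma 8 with $U=\Xi=\Omega_m^{1/2}$ and $F=UW_m^{-1}U$. This choice of $F$ is allowed because $dP\le dQ/w_m$ on $X_m$.

For every $f$ in $\mathcal V_m$ we have $\langle f,\Pi f\rangle_Q\ge\langle f,\Pi_mf\rangle_Q$. By (1) and Lemma 9(d), for large $n$,
$$n\,\mathfrak R_n\ge(1+\varepsilon)^{-1}\operatorname{Tr}S_m-\operatorname{Tr}\big((I-\Pi_m)\Omega_m\big).$$
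Letting $\varepsilon\to0$ gives $\liminf_n n\mathfrak R_n\ge\Gamma_m$. Now let $m\to\infty$ and use (14). $\blacksquare$

### B.3 Proof of Theorem 2

(i) The inequality $\psi(b)\ge b^2/2$ and (13) give $\Gamma\ge\Lambda/4$. Lemma 9(e) and (14) give $\Gamma\le\Lambda$. The harmonic mean is at most the arithmetic mean, so $\Lambda\le V$.

(ii) If $V<\infty$, the upper bound is (2) with $a=a_{\rm IW}$, since $a_{\rm IW}f_\rho=\Pi f_\rho$.

For the lower bound, a proper predictor has $\mathcal R(\hat f)=\|\hat f-\Pi f_\rho\|_Q^2$. For $s,D>0$, set
$$G_D:=\int_{w\le D}w\,\phi\otimes\phi\,dQ,\qquad U\xi:=s\,w\,\mathbf 1_{\{w\le D\}}\langle\phi,\xi\rangle .$$
Then $\|U\xi\|_P^2=s^2\langle\xi,G_D\xi\rangle$ and $\Pi U\xi=s\langle\phi,G_D\xi\rangle$. Since $\int\phi\otimes\phi\,dQ=I$, Lemma 8 with $\Xi=\Pi U$ gives
$$\liminf_n n\,\mathfrak R_n^{\rm prop}\ge\operatorname{Tr}\big(s^2G_D^2(I+s^2G_D)^{-1}\big).$$
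Let $s\to\infty$ and then $D\to\infty$. The right side tends to $V$.

(iii) Let $\Sigma:=\int\phi\otimes\phi\,dP$, which is invertible because $Q\ll P$. The projection onto $\mathcal H$ in $L^2(P)$ has kernel $a_0(x,x')=\langle\phi(x),\Sigma^{-1}\phi(x')\rangle$, and
$$\|a_0\|_2^2=\operatorname{Tr}\Sigma^{-1}=\operatorname{Tr}(TT_P^{-1}).$$
The correction is not needed exactly when $a_0=a_{\rm IW}$ almost everywhere, that is, when
$$\Sigma^{-1}\phi(x)=w(x)\phi(x)\quad\text{for almost every }x. \tag{16}$$

If (16) holds, then $G=\Sigma^{-1}$ and $B_t=\Sigma^{-2}(\Sigma^{-2}+t^2)^{-1}$. By (8), $\Gamma=\operatorname{Tr}\Sigma^{-1}=V$.

Conversely, suppose that $\Gamma=V$. Then $\Lambda=V<\infty$, so $w(x)=w(x')$ for almost every pair with $k(x,x')\ne0$. Thus $k(x,x')=w(x)k(x,x')/w(x')$ almost everywhere. Multiplying by $\phi(x')$ and integrating over $x'\sim Q$ gives $\phi(x)=w(x)\Sigma\phi(x)$, which is (16).

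Finally, (15) implies $a_*h=h=a_0h$ for all $h\in\mathcal H$. Hence $a_*-a_0$ is orthogonal to $a_0$ in $L^2(Q\otimes P)$, and
$$\Gamma\ge\|a_*\|_2^2=\operatorname{Tr}\Sigma^{-1}+\|a_*-a_0\|_2^2 .$$
If $\Gamma=\operatorname{Tr}\Sigma^{-1}$, then $a_*=a_0$. By (15), $a_0f\in\mathcal H$ is then as close to $f$ in $L^2(Q)$ as $\Pi f$ is. So $a_0f=\Pi f$ for all bounded $f$, and the correction is not needed. $\blacksquare$

## Appendix C. Proof of Proposition 3

Since $|k|\le1/\lambda$, we have $\Gamma\le\Lambda\le H/\lambda^2<\infty$, so (15) applies.

(i) Let $f_t:=(T_t+\lambda)^{-1}\mathbb E\hat g_t$. It minimizes $\int v_t(f-f_\rho)^2dP+\lambda\|f\|_{\mathcal H}^2$. Comparing with $f=0$ gives $\|f_t\|_\infty\le\|f_t\|_{\mathcal H}\le\lambda^{-1/2}$.

Put $b:=1+\lambda^{-1/2}$ and $s_t:=\int v_t^2\,dP\le\int v_t\,dQ$. We have
$$\Delta_t:=f_{\mathbf z}^t-f_t=(\hat T_t+\lambda)^{-1}\xi_t,\qquad
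\xi_t:=\frac1n\sum_iv_t(x_i)\big(y_i-f_t(x_i)\big)K_{x_i}-\lambda f_t .$$
Here $\mathbb E\xi_t=0$, $\mathbb E\|\xi_t\|_{\mathcal H}^2\le b^2s_t/n$ and $\mathbb E\|\hat T_t-T_t\|_2^2\le s_t/n$. By the resolvent identity,
$$\mathbb E\Delta_t=\mathbb E\big[(\hat T_t+\lambda)^{-1}(T_t-\hat T_t)(T_t+\lambda)^{-1}\xi_t\big].$$
Therefore
$$\mathbb E\|\Delta_t\|_{\mathcal H}^2\le\frac{b^2s_t}{\lambda^2n},\qquad\|\mathbb E\Delta_t\|_{\mathcal H}\le\frac{b\,s_t}{\lambda^2n}.$$

By Fubini's theorem, $a_*f_\rho(x)=\int c_x(t)f_t(x)\,dt$, so $|a_*f_\rho-f_\rho|\le b$. Also $\mathcal R(a_*f_\rho)\le0$ by (15). Expanding (1) around $a_*f_\rho$ and using Jensen's inequality,
$$\mathbb E\,\mathcal R(f_{\mathbf z}^{\rm ST})\le\frac{3b^2}{\lambda^2n}\iint c_x(t)\,s_t\,dt\,dQ(x)\le\frac{3b^2H}{2\lambda^2n}.$$
The last step uses $\int c_x(t)v_t(x')\,dt=\bar w(x,x')/2$, which follows from (9).

(ii) Given the unlabeled inputs, $\tilde f$ is a linear predictor with some kernel $\tilde a$. We have $\mathbb E\|\tilde T_t-T_t\|_2^2\le1/N$. The argument of (i), with $\xi_t=(T_t-\tilde T_t)f_t$ and with $1/N$ in place of $s_t/n$, gives
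$$\mathbb E\,\mathcal R(\tilde af_\rho)\le\frac{3b^2}{\lambda^2N}.$$
The resolvent identity and Minkowski's inequality give $\mathbb E(\tilde a-a_*)^2\le\bar w^2/(4\lambda^4N)$ pointwise. By the equality case of (10), $\mathbb E\|\tilde a-a_*\|_2^2\le H/(4\lambda^4N)$. The claim follows from (2) and (15). $\blacksquare$

## Appendix D. Finite Samples and Rates

### D.1 Proof of Theorem 4

The upper bound uses the duality between linear estimators and prior covariances, as in Juditsky and Nemirovski (2018) and Pathak et al. (2024). The lower bound uses a bounded odd function of a Gaussian process, in the spirit of Nesterov (1998).

**Upper bound.** For a finitely supported distribution $\nu$ on $\{f:|f|\le1\}$, let
$$J(a,\nu):=\mathbb E_{f\sim\nu}\big[\|f-af\|_Q^2-\|f\|_Q^2+\langle f,\Pi f\rangle_Q\big]+\|a\|_2^2/n .$$
This function is affine in $\nu$, and convex and weakly lower semicontinuous in $a$. Since $J(0,\nu)\le1$ and $J(a,\nu)\ge\|a\|_2^2/n-1$, we may restrict $a$ to the weakly compact ball $\|a\|_2^2\le2n$. Under these conditions the minimum and the supremum can be exchanged (Fan, 1953). With (2), this gives
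$$\mathfrak R_n\le\min_a\sup_\nu J(a,\nu)=\sup_\nu\min_aJ(a,\nu).$$

Fix $\nu=\sum_j\nu_j\delta_{f_j}$ and put $u_j=\sqrt{\nu_j}f_j$, so that $\sum_ju_j^2\le1$. The function $J$ depends on $\nu$ only through $\sum_ju_j\otimes u_j$. After rotating the vector $(u_j)$, we may therefore assume that the $u_j$ are orthogonal in $L^2(P)$. Write
$$s_j=n\|u_j\|_P^2,\qquad\alpha_j=\|u_j\|_Q^2,\qquad\kappa_j=\langle u_j,\Pi u_j\rangle_Q\le\alpha_j .$$
Let $\mathcal J$ be the set of indices with $\kappa_j>\alpha_js_j/(1+s_j)$. The choice $a=\sum_j\frac n{1+s_j}u_j\otimes u_j$ gives
$$J(a,\nu)=\sum_j\Big(\kappa_j-\frac{\alpha_js_j}{1+s_j}\Big)\le\sum_{j\in\mathcal J}\frac{\kappa_j}{1+s_j}.$$
The kernel $\Omega=\sum_{j\in\mathcal J}\frac{u_j\otimes u_j}{2(1+s_j)}$ is admissible in the definition of $\Psi_n$. Hence
$$\Psi_n\ge\sum_{j\in\mathcal J}\Big(\frac{\kappa_j}{2(1+s_j)}-\frac{\alpha_js_j}{4(1+s_j)^2}\Big)\ge\frac14\sum_{j\in\mathcal J}\frac{\kappa_j}{1+s_j}.$$
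This proves $\mathfrak R_n\le4\Psi_n$.

For any admissible $\Omega$, (10) bounds the objective in $\Psi_n$ by $\iint(k\Omega-n\Omega^2/\bar w)\,dQ\,dQ$. Since $|\Omega|\le1$, the integrand is at most $\min\{|k|,k^2\bar w/(4n)\}$. This proves (7).

**Lower bound.** Let $\Omega(x,x')=\langle u(x),u(x')\rangle$ be admissible, let $\xi$ be a standard Gaussian vector, and let $\theta:=1/\sqrt{45}$. Consider the binary model with
$$f(x):=\theta\,e^{\Omega(x,x)/2}\sin\langle u(x),\xi\rangle .$$
Then $|f|\le1/2$ and $\mathbb Ef(x)f(x')=\theta^2\sinh\Omega(x,x')$. By the Schur product theorem, the kernel $k\cdot(\sinh\Omega-\Omega)$ is positive semidefinite. Thus
$$\mathbb E\langle f,\Pi f\rangle_Q\ge\theta^2\iint k\,\Omega\,dQ\,dQ. \tag{17}$$

Fix $x$ with $u(x)\ne0$; at other points $f(x)=0$. Let $Z$ be the coordinate of $\xi$ along $u(x)$. Condition on $|Z|$ and on the component of $\xi$ orthogonal to $u(x)$. The sign of $Z$ remains uniform, and it selects one of two functions $f_\pm$ with $f_-(x)=-f_+(x)$. Since the sine is 1-Lipschitz,
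$$f_+(x)^2\le e\theta^2\,\Omega(x,x)Z^2,\qquad\big(f_+(x')-f_-(x')\big)^2\le4e\theta^2Z^2\,\frac{\Omega(x,x')^2}{\Omega(x,x)} .$$
Additional conditioning can only increase the second moment of a posterior mean. Lemma 7 and $\mathbb EZ^4=3$ therefore give
$$\mathbb E\big(\mathbb E[f(x)\mid\mathbf z]\big)^2\le6e^2\theta^4\,n\int\Omega(x,x')^2\,dP(x').$$
Integrate over $x\sim Q$ and note that $6e^2\theta^2<1$. Combining this with (11) and (17), and taking the supremum over $\Omega$, gives $\mathfrak R_n\ge\theta^2\Psi_n$. $\blacksquare$

### D.2 Proof of Theorem 5

Set $\tau=n^{-\beta}$, with the value of $\beta$ for the case under consideration.

**Upper bounds.** Let $(\mu_j,e_j)$ be the eigenpairs of $L$, and let $\mathcal H_\tau\subset\mathcal H$ be spanned by the $e_j$ with $\mu_j\ge\tau$. The source condition gives
$$\min_{h\in\mathcal H_\tau}\mathcal E(h)-\mathcal E(f_{\mathcal H})\le\tau^{2r}.$$
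It therefore suffices to bound the regret for the model $\mathcal H_\tau$, with $\lambda=0$, by a multiple of $\tau^{2r}$. Since $\sum_j\mu_je_j(x)^2\le1$, this model has $|k|\le1/\tau$.

Let $F(t):=Q(w>t)\le2t^{-1/q}$. Using $\int k(x,x')^2dQ(x')=k(x,x)$, we obtain
$$\iint_{\min\{w(x),w(x')\}>t}k^2\,dQ\,dQ\le\min\Big\{\frac{F(t)}\tau,\frac{F(t)^2}{\tau^2}\Big\}. \tag{18}$$

*Unrestricted, $q\le2$.* The right side of (18) is at most $(F(t)/\tau)^q$. Since $\bar w\le2\min\{w(x),w(x')\}$,
$$\Lambda\le2\tau^{-q}\int_0^\infty F(t)^q\,dt\le2^q\tau^{-q}\int_0^\infty F(t)\,t^{1/q-1}dt\le2^{q+1}q\,\tau^{-q}.$$
By Theorems 1 and 2, the regret of $f_{\mathbf z}^*$ is $O(\tau^{-q}/n)=O(\tau^{2r})$.

*Unrestricted, $q>2$.* Split (7) according to whether $\min\{w(x),w(x')\}$ exceeds $D=n\tau$. By (18),
$$\mathfrak R_n\le\frac{4F(D)^2}\tau+\frac2{n\tau^2}\int_0^DF(t)^2\,dt=O\big(\tau^{-1}(n\tau)^{-2/q}\big).$$
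This is $O(\tau^{2r})$, because here $1/\beta=1+q(r+\frac12)$.

*Proper.* Use $a(x,x')=k(x,x')w(x')\mathbf 1_{\{w(x')\le D\}}$ with $D=n^{q/(q+1)}$. Then
$$\mathcal R(af_\rho)=\|\Pi(f_\rho\mathbf 1_{\{w>D\}})\|_Q^2\le F(D)^2/\tau,\qquad\|a\|_2^2\le2D^{1-1/q}/\tau .$$
By (2), the regret is $O(\tau^{-1}n^{-2/(q+1)})$. This is $O(\tau^{2r})$, because here $1/\beta=(q+1)(r+\frac12)$.

**Lower bounds.** Let $X=\{0,1,2\}$ and $K(x,x')=\mathbf 1_{\{x\ne0\}}\mathbf 1_{\{x'\ne0\}}$. For $0<\epsilon\le\tau$, let $Q$ have masses $1-\tau$, $\epsilon$ and $\tau-\epsilon$. Choose $P$ with $P(\{1\})=\epsilon^{1+q}$ and $P\ge Q$ at the other two points. Then $\int w^{1/q}dQ\le2$, and the only nonzero eigenvalue of $L$ is $\tau$.

Consider the binary models $f_\pm=\pm b\mathbf 1_{\{1\}}$, where $b\le1/2$ and $b\epsilon=\tau^{r+1/2}/2$. Their projections have squared norm $b^2\epsilon^2/\tau=\tau^{2r}/4$, so Assumption 2 holds. By Lemma 7,
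$$\iota:=\mathbb E\big(\mathbb E[\varsigma\mid\mathbf z]\big)^2\le2nb^2\epsilon^{1+q}.$$
Under the uniform prior on the sign, the Bayes excess risk is $\frac14\tau^{2r}(1-\iota)$ for proper predictors. By (11), it is at least $\frac14\tau^{2r}(1-\iota\tau/\epsilon)$ for unrestricted ones.

The choice $b=1/2$, $\epsilon=\tau^{r+1/2}$ gives
$$\iota\le\tfrac n2\,\tau^{(q+1)(r+1/2)},\qquad\iota\tau/\epsilon\le\tfrac n2\,\tau^{1+q(r+1/2)}.$$
The first bound equals $1/2$ in the proper case. The second equals $1/2$ in the unrestricted case with $q\ge2$.

In the unrestricted case with $q\le2$, take $\epsilon=\tau$ and $b=\tau^{r-1/2}/2$. Then $f_\pm$ coincide with their projections $Q$-almost everywhere, and $\iota\le\frac n2\tau^{2r+q}=1/2$.

In every case the Bayes excess risk is at least $\tau^{2r}/8$. $\blacksquare$

## Appendix E. Proof of Theorem 6

**Upper bound.** Write $a=a_*$, viewed as an operator from $L^2(P)$ to $L^2(Q)$. Since $\Gamma\le\operatorname{Tr}G<\infty$, (15) holds. Put
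$$p:=2\log\big(e\operatorname{Tr}G/\|G\|\big),\qquad\gamma:=\Gamma+\sqrt e\,C_0\,p\,\|G\| .$$
In the notation of Appendix B.1, $G_m\preceq J_mGJ_m$. Hence $\|G_m\|_p\le\|G\|_p\le\sqrt e\,\|G\|$.

By Lemma 9(f), the operators $\tilde S_m$ are bounded in Hilbert–Schmidt norm and have operator norm at most $\gamma$. Their kernels converge pointwise, hence weakly, to $a(x,x')\sqrt{w(x)/w(x')}$. So this kernel defines an operator of norm at most $\gamma$ on $L^2(Q)$.

Transport its adjoint by the isometry $g\mapsto\sqrt w\,g$ from $L^2(Q)$ into $L^2(P)$. This gives an operator $E$ on $L^2(P)$ with $\|E\|\le\gamma$ and $Ef=a^*f$ for bounded $f$. Define
$$\tilde a:=a\,\big(I-a^*a/\gamma+E/\gamma\big),\qquad\hat f:=\hat f_{\tilde a}.$$
Since $\|a^*a\|\le\Gamma\le\gamma$, the operator in parentheses has norm at most 2.

Let $\delta:=f_\rho-af_\rho$ and $\tilde\delta:=f_\rho-\tilde af_\rho=(I-aa^*/\gamma)\delta$. Put $s:=\|a^*\tilde\delta\|_P^2$. The inequality $1-(1-z)^2\ge z(1-z)^2$ on $[0,1]$ gives
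$$\|\tilde\delta\|_Q^2\le\|\delta\|_Q^2-s/\gamma .$$
With $\zeta:=\hat f-\tilde af_\rho$, equations (1) and (15) imply
$$\mathcal R(\hat f)\le\|\zeta\|_Q^2-2\langle\zeta,\tilde\delta\rangle_Q-s/\gamma .$$
Moreover,
$$\mathbb E\|\zeta\|_Q^2\le\frac{\|\tilde a\|_2^2}n\le\frac{4\Gamma}n,\qquad
\mathbb E\langle\zeta,\tilde\delta\rangle_Q^2\le\frac{\|\tilde a^*\tilde\delta\|_P^2}n\le\frac{4s}n .$$
If $s=0$, the cross term vanishes almost surely. Otherwise we use $-2z-s/\gamma\le\gamma z^2/s$. In both cases $\mathbb E\,\mathcal R(\hat f)_+\le4(\Gamma+\gamma)/n$.

**Lower bound.** The bound by $\Gamma$ follows from Theorem 1. For the other bound, take a unit vector $h\in\mathcal H$ and $D>0$ with $g_D:=\int_{w\le D}w\langle\phi,h\rangle^2dQ>0$. Consider the binary models
$$f_\pm:=\pm(8ng_D)^{-1/2}\,w\,\mathbf 1_{\{w\le D\}}\langle\phi,h\rangle .$$
For large $n$ we have $|f_\pm|\le1/2$, and Lemma 7 gives $\mathbb E\big|\mathbb E[\varsigma\mid\mathbf z]\big|\le1/2$.

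Under $f_\pm$, the regret of any $\hat f$ is
$$\|\hat f\|_Q^2\mp2\langle\hat f,f_+\rangle_Q+\langle f_+,\Pi f_+\rangle_Q .$$
For at least one sign, this is at least $\langle f_+,\Pi f_+\rangle_Q\ge g_D/(8n)$. That sign has posterior probability at least $(1-|\mathbb E[\varsigma\mid\mathbf z]|)/2$. So the regret is at least $g_D/(8n)$ with probability at least $1/4$. Taking the supremum over $h$ and $D$ completes the proof. $\blacksquare$

The last argument also applies to the instance used for the proper lower bound in Appendix D.2, where $\iota\le1/2$. It shows that every predictor has excess risk at least $\tau^{2r}/4$ there with probability at least $1/8$, as claimed in Section 6.
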